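# Deletions Can Hide Substitutions: Two Regimes for the Capacity of the Deletion/Substitution Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacity lost when a fixed channel with synchronization errors is followed by a binary symmetric channel with small crossover probability $p$. For the binary deletion channel with deletion probability $d$, Rahmati and Duman bounded the loss by $(1-d)h(p)$, where $h$ is the binary entropy function. We show that the order of the loss depends on $d$. For $0<d\le 0.11$ the loss is $(\kappa(d)+o(1))h(p)$, where $\kappa(d)>0$ is given by a multi-letter combinatorial formula. For $d$ sufficiently close to 1 it is only $\Theta(p)$. For independent uniform inputs we locate the transition exactly: the information rate drops by $\frac{(1-2d)^2}{1-d}h(p)+O(p)$ if $d<1/2$, by $\Theta(p\ln\ln(1/p))$ if $d=1/2$, and by $\Theta(p)$ if $d>1/2$. For Gallager's channel with positive insertion and deletion probabilities, the capacity loss is $O(p)$. The order of the capacity loss at intermediate $d$ remains open.

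## I. Introduction

A receiver with a drifting clock loses or gains symbols, and it also misreads some of those it keeps. The usual model is a cascade of a channel with synchronization errors and a memoryless noisy channel. The capacity of the first stage is rarely known, so it is natural to ask how much of it the second stage removes. Rahmati and Duman [1] set out to separate the two impairments in this way. Let $C(d,p)$ be the capacity of the deletion channel followed by a binary symmetric channel (BSC), and let $C(d)=C(d,0)$. Their bound reads

$$C(d,p)\ge C(d)-(1-d)h(p).\tag{1}$$

It charges each received bit the full entropy of the noise, which is of order $p\ln(1/p)$.

We fix $0<d<1$, let $p\to0$, and ask what the true charge is. A substitution costs about $\ln(1/p)$ when no deletion pattern can account for it. It costs only a constant when a local change of the deletion pattern produces the same output. Which case prevails depends on $d$, and we obtain the following results.

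- For independent uniformly distributed (i.u.d.) inputs, the order of the loss in information rate changes exactly at $d=1/2$. Below that point the leading coefficient is $(1-2d)^2/(1-d)$ (Theorem 1).
- If $d<1/2$ and $C(d)>h(d)$, which holds for $d\le0.11$, then $C(d)-C(d,p)\sim\kappa(d)h(p)$ with $0<\kappa(d)<1-d$ (Theorem 2).
- If $d$ is sufficiently close to 1, then $h(p)$ in (1) can be replaced by an absolute constant times $p$, and this order in $p$ is exact (Theorem 3).
- If random insertions and deletions both occur, the capacity loss is $O(p)$ (Theorem 4).

We also show that the coefficient $1-d$ in (1) is not tight for any $0<d<1$. As in [1], the proofs do not require knowing the optimal inputs. By Dobrushin's theorem [2], the capacities considered here are limits of normalized maximal mutual informations, so we work with mutual information throughout.

We now turn to earlier work. The noiseless deletion channel has lower bounds [3]–[5], upper bounds [6], expansions at small $d$ [8], [9], and a recent approximation within one hundredth of a bit [11]. With substitutions, Gallager [3] gave an analytical lower bound, and Fertonani, Duman and Erden [7] gave numerical bounds. The closest result to ours is due to Kazemi and Duman [10]. They proved $C(d,p)=\ln2-(1+o(1))(h(d)+h(p))$ when both $d$ and $p$ tend to zero. At fixed $d$, the uncertainty in these estimates does not vanish with $p$, so they do not resolve $C(d)-C(d,p)$. For i.u.d. inputs, Jeong and Pernice [12] proved that the rate is positive for every $d<1$. Sun [13] found its order as $d\to1$, with or without substitutions.

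Several ideas below come from elsewhere. The threshold $1/2$ for greedy embedding into a random word underlies [4]. Counting inputs on which two distant deletion patterns agree is the method of Kalai, Mitzenmacher and Sudan [8], extended to substitutions in [10]. For the input-constrained BSC, Han and Marcus [14] and Jacquet and Szpankowski [15] traced a $p\ln(1/p)$ term to flips that create forbidden words. Here the forbidden words are the non-subsequences of the input, and that constraint has unbounded range. Comparing the truth with a posterior sample is a standard device in planted inference problems.

Section II describes the channels, and Section III gives general bounds on the loss. Section IV treats i.u.d. inputs and Section V treats capacity. Section VI contains numerical examples, and Section VII concludes. Three proofs are deferred to the appendices.

## II. Channel Models

Logarithms are natural, $[n]=\{1,\dots,n\}$, $0<d<1$, $a=1-d$ and $0<p\le1/2$. The letters $K,c$ denote positive constants that may change from line to line. They do not depend on $n$, $p$ or the input, but may depend on the synchronization channel unless stated otherwise.

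### A. Deletion/Substitution Channel

For a word $x$ and a binary pattern $s$ of the same length, $x[s]$ is the subsequence of $x$ at the ones of $s$. Let $X\in\{0,1\}^n$ be the input. Let $S_1,\dots,S_n$ be Bernoulli($a$) and $N_1,\dots,N_n$ be Bernoulli($p$), independent of each other and of $X$. The noiseless and noisy outputs are

$$Y=X[S],\qquad \tilde Y=(X\oplus N)[S].$$

Their transition laws are $W$ and $V$, and their common length is $M$. The $j$th output symbol comes from input position $T_j$. The part of $Y$ produced by an input interval $J$ is $Y(J)$. We write $y^j$ for $y$ with its $j$th symbol flipped, with $y^j=y$ if $j>|y|$.

Put $C_n(d,p)=\max_X I(X;\tilde Y)$, so that $C(d,p)=\lim C_n(d,p)/n$. For i.u.d. $X$ put $R(d,p)=\lim I(X;\tilde Y)/n$. We omit the second argument when there is no noise. An input is *$\eta$-optimal* if $I(X;Y)\ge n(C(d)-\eta)$. We use three known facts.

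- **(F1)** $C_n(d,p)$ is subadditive, so $C_n(d,p)\ge nC(d,p)$. Concatenating independent blocks and paying for their output lengths gives $C_n(d)\le nC(d)+H(M)$; see [6], [9].
- **(F2)** $C(d)\ge\ln2-h(d)$ for $d\le1/2$ [3], [4], and $C(d)\ge a\ln2/9$ for all $d$ [5].
- **(F3)** $R(d)>0$ for all $d<1$ [12, Cor. 1.2], [13, Thm. 1].

### B. Insertion/Deletion/Substitution Channel

In Gallager's model [3], each input bit is independently deleted with probability $p_d$, replaced by two uniform bits with probability $p_i$, and copied otherwise. We write $C_{id}$ for its capacity and $C_{ids}$ for the capacity of its cascade with a BSC($p$). The notation $Y,\tilde Y,W,M,T_j,Y(J)$ applies to this model too.

### C. A Simple Example of a Hidden Substitution

Delete the middle bit of $x=01110$ to get $0110$. Flipping the first output bit gives $1110$, which is again a subsequence of $x$. Flipping the second gives $0010$, which is not.

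For the deletion channel, let $J=[i-\ell,i+\ell]\cap[n]$. Position $i$ is *$\ell$-rigid* if $S_i=1$ and flipping its image in $Y(J)$ gives a word that is not a subsequence of $X_J$. It is *rigid* if this holds with $J=[n]$. Let $r_\ell(X)$ and $r(X)$ be the expected fractions of $\ell$-rigid and rigid positions. Then $a=r_0\ge r_1\ge\dots\ge r$.

## III. Information Bounds for Channels with Synchronization Errors and Substitutions

The first two lemmas bound the loss from above and below. The third controls long realignments. We then give a proposition on nearly optimal inputs.

**Lemma 1.** *Consider either model and any input. For each $s>0$ assign to every $i\in[n]$ an interval $J_s(i)\ni i$, so that each position lies in at most $\nu_s$ distinct intervals. Let $B_s$ count the $j\le M$ such that, with $J=J_s(T_j)$, flipping output symbol $j$ turns $Y(J)$ into a word of $W(\cdot|X_J)$-probability below $e^{-s/2}$. Then*

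$$I(X;Y)-I(X;\tilde Y)\le p\,\mathbb EM+p\int_0^{\ln(1/p)}\big(\mathbb EB_s+\nu_se^{-s/2}\,\mathbb EM\big)\,ds.\tag{2}$$

*Proof.* Write $\tilde Y=Y\oplus Z$, using the first $M$ of $2n$ independent Bernoulli($p$) bits $Z_j$. By independence,

$$I(X;Y)-I(X;\tilde Y)=I(X;Z|\tilde Y)\le I(Z;X,\tilde Y)\le\sum_jI(Z_j;X,\tilde Y\mid Z_{\ne j}).$$

Let $P_0,P_1$ be the laws of $(X,Y)$ and $(X,Y^j)$, and let $\bar P=(1-p)P_0+pP_1$. The $j$th term equals $(1-p)D(P_0\|\bar P)+pD(P_1\|\bar P)$. The three laws agree on outputs shorter than $j$, so the first summand is at most $(1-p)\ln\frac1{1-p}P(M\ge j)\le pP(M\ge j)$. With $\lambda_j=\ln\frac{W(Y|X)}{W(Y^j|X)}$,

$$D(P_1\|\bar P)=-\mathbb E\big[1_{M\ge j}\ln(p+(1-p)e^{-\lambda_j})\big]\le\int_0^{\ln(1/p)}P(M\ge j,\lambda_j>s)\,ds.$$

Fix $s$, and let $A$ be the event that $j\le M$ and $j$ is not counted in $B_s$. Fix $x$, $y$ and an interval $J$. Summing over the ways to split $y$ into the outputs before, in and after $J$ gives

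$$P(Y=y^j,\ T_j\in J\mid x)\ge e^{-s/2}P(Y=y,\ A,\ J_s(T_j)=J\mid x).$$

Summing over $J$ gives $\nu_sW(y^j|x)\ge e^{-s/2}P(Y=y,A\mid x)$. If $\lambda_j>s$, the left side is at most $\nu_se^{-s}W(y|x)$. Hence $P(A,\lambda_j>s)\le\nu_se^{-s/2}P(M\ge j)$. Summing over $j$ proves (2). ∎

For the deletion channel put $\Lambda=\ln(1/\min(d,a))$, and take $J_s(i)=[i-\ell,i+\ell]\cap[n]$ with $\ell=\lfloor s/(8\Lambda)\rfloor$. Then $\nu_s\le2\ell+1$. For $s\ge4\Lambda$, every subsequence of $X_J$ has probability at least $e^{-(2\ell+1)\Lambda}\ge e^{-s/2}$. For smaller $s$ we use $B_s\le n$. Thus

$$\tfrac1n\big[I(X;Y)-I(X;\tilde Y)\big]\le Kp+p\int_0^{\ln(1/p)}r_{\lfloor s/(8\Lambda)\rfloor}(X)\,ds.\tag{3}$$

The rest of this section concerns the deletion channel. Let $q_i=P(N_i=1\mid X,\tilde Y)$. Draw $(S',N')$ from the law of $(S,N)$ given $(X,\tilde Y)$, conditionally independently of $(S,N)$. Cut $[n]$ after every $k$ with $\sum_{i\le k}S_i=\sum_{i\le k}S_i'$. The pieces are called *excursions*, and $\mathcal E_i$ is the one containing $i$. On each excursion, $(S,N)$ and $(S',N')$ produce the same stretch of $\tilde Y$.

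**Lemma 2.** *Let $G(t)=\frac1n\sum_iP(q_i>t\mid N_i=1)$. For any input,*

$$\tfrac1n\big[I(X\oplus N;\tilde Y)-I(X;\tilde Y)\big]\ge p\int_p^1G(t)\frac{dt}t-p.\tag{4}$$

*For $t\ge p$ and $\ell\ge1$,*

$$G(t)\ge r_\ell(X)-(4\ell+1)t-\tfrac1n\sum_iP(|\mathcal E_i|>\ell,\ q_i\le t\mid N_i=1).\tag{5}$$

*Proof.* The bracket in (4) equals $I(N;X,\tilde Y)\ge\sum_iI(N_i;X,\tilde Y)$. We have $\mathbb Eq_i=p$, $(1-q)\ln\frac{1-q}{1-p}\ge p-q$, and $q\ln(q/p)\ge-p$. Therefore

$$I(N_i;X,\tilde Y)\ge\mathbb E\,[q_i\ln(q_i/p)]\ge p\,\mathbb E\big[\ln^+(q_i/p)\mid N_i=1\big]-p,$$

which gives (4).

Rigidity is independent of $N$. Suppose that $N_i=1$, that $i$ is $\ell$-rigid, and that $|\mathcal E_i|\le\ell$. Then within distance $\ell$ of $i$ there is either a $k\neq i$ with $N_k=1$ or a $k$ with $N'_k=1$. Otherwise, replacing $S$ by $S'$ on $\mathcal E_i$ would contradict rigidity. Given $N_i=1$, the first alternative has probability at most $2\ell p$. For the second, conditional independence gives

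$$P(N_i=1,\ q_i\le t,\ N_k'=1)=\mathbb E[q_i1_{q_i\le t}\,q_k]\le tp.$$

A union bound proves (5). ∎

**Lemma 3.** *Let $0<\delta\le\frac12-d$ and $\beta=h(d+\delta)+h(\delta)+\delta$. There are sets $\mathcal B_m\subset\{0,1\}^m$, $m\ge2$, containing the constant words and of size at most $3m^2e^{\beta m}$, and constants $K,c,p_0$ depending only on $\delta$, with the following property.*

*Let $b_\ell(X)$ be the expected fraction of positions lying in some interval $J$ with $|J|>\ell$ and $X_J\in\mathcal B_{|J|}$. Put $\varepsilon_\ell=b_\ell(X)+Ke^{-c\ell}$. For every input and every $\ell\ge1$:*

*(a) $r_\ell(X)\le r(X)+\varepsilon_\ell$;*

*(b) $r(X)\ge a^{2\ell+1}(1-\varepsilon_\ell)$;*

*(c) $\frac1n\sum_iP(|\mathcal E_i|>\ell\mid N_i=1)\le\varepsilon_\ell$ if $p\le p_0$.*

The proof is in Appendix A.

We need an elementary entropy bound. Let $\xi$ be a random finite sequence of pairs, each consisting of a bit and a positive integer. Let $\#\xi$ be the number of pairs and $\Sigma\xi$ the sum of the integers. For $0<v\le1$, the weights $(v/4)^{\#\xi}e^{-v\Sigma\xi}$ sum to at most 2. Gibbs' inequality gives

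$$H(\xi)\le\ln2+\ln(4/v)\,\mathbb E\#\xi+v\,\mathbb E\Sigma\xi.\tag{6}$$

Likewise $H(M)\le\ln(2/v)+v\,\mathbb EM$.

**Proposition 1.** *Divide $[n]$ into cells of length $b$, where $ab\le2$. Let $g>0$ and $L\ge9/g$. For $k\ge L$, let $\mathcal F_k\subset\{0,1\}^{kb}$ be such that every input supported on $\mathcal F_k$ has noiseless mutual information at most $k(bC(d)-g)$.*

*Let $X$ be $\eta$-optimal. Select, as a function of $X$, disjoint intervals made of whole cells, each carrying a word of $\bigcup_{k\ge L}\mathcal F_k$. The expected fraction $u$ of positions they cover satisfies*

$$u\le\frac2g\big(b\eta+9e^{-gL/8}\big)+O(1/n),$$

*where the implied constant depends only on $b,g,L$.*

*Proof.* An incomplete last cell contributes $O(1)$ to $I(X;Y)$, so assume $n=bn'$. Let $\xi$ list the selected intervals and the gaps between them, by type and number of cells. Then $\Sigma\xi=n'$ and $\mathbb E\#\xi\le2un'/L+1$.

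Given $\xi$, the mutual information is at most the sum of its values on the pieces. By (F1), a gap of $k$ cells contributes at most $kbC(d)+\ln(2/v)+2vk$. Combining $I(X;Y)\le H(\xi)+I(X;Y|\xi)$ with (6) and $\eta$-optimality gives

$$gu\le b\eta+3v+\frac{2u}L\ln\frac8{v^2}+\frac1{n'}\ln\frac{16}{v^2}.$$

Take $v=\sqrt8\,e^{-gL/8}\le1$. The third term on the right is then $gu/2$. ∎

## IV. Information Rates for Independent Uniform Inputs

**Theorem 1.** *Fix $0<d<1$. As $p\to0$,*

$$R(d)-R(d,p)=\begin{cases}\dfrac{(1-2d)^2}{1-d}\,h(p)+O(p),&d<1/2,\\[2mm]\Theta\big(p\ln\ln(1/p)\big),&d=1/2,\\[1mm]\Theta(p),&d>1/2.\end{cases}$$

We need two lemmas. The first computes the rigidity probabilities. Consider a random walk started at 1, with steps $+1,-1,0$ of probabilities $a/2,d/2,1/2$. Let $\theta_\ell$ be the probability that it has not reached 0 after $\ell$ steps.

**Lemma 4.** *For i.u.d. $X$, position $i$ is $\ell$-rigid with probability $a\,\theta_{\min(\ell,i-1)}\,\theta_{\min(\ell,n-i)}$.*

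*Proof.* Condition on $S_i=1$ and on $X_i$. Let $J_-$ and $J_+$ be the parts of the window to the left and right of $i$. An embedding of the flipped word must send the flipped symbol $\bar X_i$ into $J_-$ or $J_+$. So an embedding exists exactly when $Y(J_-)\bar X_i$ is a subsequence of $X_{J_-}$ or $\bar X_iY(J_+)$ is a subsequence of $X_{J_+}$. These two events are independent and are mirror images of each other.

For the second event, keep a queue that initially holds $\bar X_i$. At each successive $k\in J_+$, append $X_k$ if $S_k=1$, and then remove the head if it equals $X_k$. Until the queue empties, this is the greedy embedding algorithm. Once it empties, the remaining symbols embed at their true positions. So the event holds exactly when the queue empties.

While the queue is nonempty, its head is determined by the past. A match then has probability $1/2$, independently of $S_k$. The queue length is therefore the stated walk. ∎

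Standard random walk estimates give

$$\theta_\infty=(1-d/a)^+,\qquad 0\le\theta_\ell-\theta_\infty\le Ke^{-c\ell}\ \ (d\ne\tfrac12),\qquad\theta_\ell=\Theta\big((1+\ell)^{-1/2}\big)\ \ (d=\tfrac12).\tag{7}$$

The second lemma replaces Lemma 3(c) at the critical point. It is proved in Appendix B.

**Lemma 5.** *Let $d=1/2$ and let $X$ be i.u.d. For all sufficiently small $p$, all $s\ge0$ and all $\ell\ge1$,*

$$P(|\mathcal E_i|>\ell,\ q_i\le pe^s\mid N_i=1)\le Ke^{s-c\ell}.$$

***Proof of Theorem 1.*** By Lemma 4, $r_\ell(X)\ge a\theta_\ell^2$, with equality in the limit $n\to\infty$. For $d<1/2$ we have $a\theta_\infty^2=(1-2d)^2/(1-d)$. All three upper bounds follow from (3), (7) and $h(p)=p\ln(1/p)+O(p)$.

For the lower bounds, note that $X\oplus N$ is i.u.d., so the left side of (4) tends to $R(d)-R(d,p)$.

Let $d<1/2$, and choose $\delta$ in Lemma 3 so that $\beta<\ln2$. Then $b_\ell(X)\le\sum_{m>\ell}m|\mathcal B_m|2^{-m}\le Ke^{-c\ell}$. With $\ell=\lfloor t^{-1/2}\rfloor$, (5) and Lemma 3(c) give $G(t)\ge a\theta_\infty^2-K\sqrt t$. By (4), the loss is at least $a\theta_\infty^2\,p\ln(1/p)-Kp$.

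Let $d=1/2$. For $1\le s\le\frac12\ln(1/p)$ take $\ell=\lceil2s/c\rceil$, with $c$ from Lemma 5. By (5) and (7),

$$G(pe^s)\ge c'/s-Ks\sqrt p-Ke^{-s}$$

for some $c'>0$. Integrating over this range in (4) gives a loss of at least $c'p\ln\ln(1/p)-Kp$.

Let $d>1/2$. By (F3), $\ln2-R(d)=h(u)$ for some $0<u<1/2$. Put $X'=X\oplus N$. Then $X=X'\oplus N$, and $N$ is independent of $(X',\tilde Y)$. Mrs. Gerber's lemma [16] states that $H(X'|\tilde Y)=nh(u_n)$, with $u_n\le1/2$, then implies $H(X|\tilde Y)\ge nh(u_n+p(1-2u_n))$. Since $u_n\to u$, the loss is at least $h(u+p(1-2u))-h(u)=\Omega(p)$. ∎

## V. Capacity with Rare Substitutions

### A. Low Deletion Probabilities

Define the least density of rigid positions among asymptotically optimal inputs:

$$\kappa(d)=\lim_{\eta\downarrow0}\kappa_\eta,\qquad\kappa_\eta=\liminf_{n\to\infty}\ \min\{r(X):X\text{ is }\eta\text{-optimal}\}.$$

**Theorem 2.** *Let $0<d<1/2$ and $C(d)>h(d)$. By (F2), this includes $0<d\le0.11$. Then*

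$$\lim_{p\to0}\frac{C(d)-C(d,p)}{h(p)}=\kappa(d),\qquad0<\kappa(d)<1-d.$$

*Moreover, $\kappa(d)=1-3d+O(d^2\ln^2(1/d))$ as $d\to0$.*

The strict inequality against $1-d$ holds for every $d$, as the next lemma shows. Here $h^{-1}$ takes values in $[0,1/2]$.

**Lemma 6.** *For every $0<d<1$,*

$$\limsup_{p\to0}\frac{C(d)-C(d,p)}{h(p)}\le(1-d)\big(1-d\,h^{-1}(C(d))\big)<1-d.$$

*Proof.* Let $X$ attain $C_n(d)$, and let $fn$ be the expected number of $i$ with $X_i\ne X_{i+1}$. Then $nC(d)\le H(X)\le\ln2+nh(f)$, so $f\ge h^{-1}(C(d))-o(1)$. If $X_i\ne X_{i+1}$, $S_i=1$ and $S_{i+1}=0$, then exchanging $S_i$ and $S_{i+1}$ flips the image of $i$. Hence $r_1(X)\le a-adf$. Now apply (3). ∎

***Proof of Theorem 2.*** Choose $\delta$ in Lemma 3 so that $\beta<C(d)$. For large $m$, the sets $\mathcal B_m$ satisfy the hypothesis of Proposition 1 with $b=1$ and $g=(C(d)-\beta)/2$. Any finite family of intervals has a disjoint subfamily covering at least half of its union. Consequently, for each $\ell$ and uniformly over $\eta$-optimal inputs,

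$$\varepsilon_\ell\le K(\eta+e^{-c\ell})+o(1)\qquad(n\to\infty).\tag{8}$$

*Upper bound on the loss.* By diagonalization, there are $o(1)$-optimal inputs $X^*$, along a sequence of lengths, with $r(X^*)\to\kappa(d)$. Lemma 3(a) and (8) give $\limsup_n r_\ell(X^*)\le\kappa(d)+Ke^{-c\ell}$. By (3),

$$C(d)-C(d,p)\le\kappa(d)\,p\ln(1/p)+Kp.$$

*Lower bound on the loss.* Let $X$ attain $C_n(d,p)$. By data processing, (F1) and (1), it is $h(p)$-optimal. Also $I(X\oplus N;\tilde Y)\le C_n(d)$, because $\tilde Y$ is the noiseless output for the input $X\oplus N$.

Fix $\ell$. For $p\le t\le\ell^{-2}$, (5) and Lemma 3(c) give $G(t)\ge r(X)-5/\ell-\varepsilon_\ell$. Letting $n\to\infty$ in (4), we get for small $p$

$$C(d)-C(d,p)\ge p\ln\frac1{\ell^2p}\Big[\kappa_{h(p)}-\frac5\ell-K\big(h(p)+e^{-c\ell}\big)\Big]-p.$$

Divide by $h(p)$, let $p\to0$, and then let $\ell\to\infty$. This proves the limit.

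*Size of $\kappa(d)$.* Applied to $X^*$, Lemma 3(b) and (8) give $\kappa(d)\ge a^{2\ell+1}(1-Ke^{-c\ell})$, which is positive for large $\ell$. Lemma 6 gives $\kappa(d)<1-d$.

For $d\le0.01$ take $\delta=0.01$. Then $\beta<0.17$ and $C(d)>0.63$, so the constants in (8) are absolute. Choose $\ell=O(\ln(1/d))$ so that $\varepsilon_\ell\le d^2+o(1)$ for $X^*$.

If the window $[i-\ell,i+\ell]$ contains no deletion, then $i$ is $\ell$-rigid. Two or more deletions have probability $O(\ell^2d^2)$. For a single deletion, observe that the words obtained by deleting positions $k$ and $k'$ differ once for each run boundary between $k$ and $k'$. Let $A_i$ be the set of window positions in a run that ends at $i-1$ or starts at $i+1$. It follows that a single deletion at $k$ destroys $\ell$-rigidity exactly when $k\in A_i\cup\{i\}$.

Every position belongs to at most two sets $A_i$, and to exactly two if it lies in an interior run of length at most $\ell$. Longer runs are counted by $b_\ell$. Hence $\frac1n\sum_i\mathbb E|A_i|=2+O(d^2)+o(1)$, and $r_\ell(X^*)=1-3d+O(\ell^2d^2)+o(1)$. Lemma 3(a) completes the proof. ∎

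### B. High Deletion Probabilities

**Theorem 3.** *There are absolute constants $d_1<1$ and $K$ such that, for $d_1\le d<1$ and all $0\le p\le1/2$,*

$$C(d,p)\ge C(d)-K(1-d)p.\tag{9}$$

*For each fixed $d$ in this range, $C(d)-C(d,p)=\Theta(p)$ as $p\to0$.*

We do not optimize $d_1$, and the proof gives a value extremely close to 1. The main step shows that a word either carries little information or can absorb many flips.

**Lemma 7.** *Let $b=\lceil1/a\rceil$. There are absolute positive constants $d_1\in[\frac12,1)$, $g$, $c_*$ and $K_*\ge\max(1/c_*,9/g)$ with the following property. For $d\ge d_1$ and $k\ge K_*$ there is a set $\mathcal F_k\subset\{0,1\}^{kb}$ such that:*

*(a) every input supported on $\mathcal F_k$ has $I(X;Y)\le k(bC(d)-g)$;*

*(b) if $w\notin\mathcal F_k$, then with probability at least $1-K_*e^{-c_*k}$, every word $y$ obtained from $w[S]$ by at most $c_*k$ flips satisfies $W(y|w)\ge e^{-K_*k}$.*

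*Proof.* Set

$$\rho=10^{-3},\qquad\gamma=e^{-8/\rho},\qquad z=\lceil128/(\gamma\rho)\rceil,\qquad m=\lfloor\gamma b/64\rfloor.$$

Choose $d_1\ge1/2$ so that $m\ge z$. Since $1\le ab\le2$, we have $\gamma/128\le am\le\gamma/32$.

Parse $w$ from left to right into the shortest segment containing $m$ zeros, then the shortest containing $m$ ones, and so on alternately. The incomplete remainder, possibly empty, is the last segment. In each segment, *mark* the symbols being counted. The unmarked symbols of a segment are all equal. Therefore

$$\operatorname{runs}(w[S])\le\#\{\text{segments with a retained symbol}\}+2\,\#\{\text{retained marked symbols}\}.\tag{10}$$

Let $\sigma$ be the number of segments, and let $\mathcal F_k=\{w:\sigma\le\rho k\}$.

On $\mathcal F_k$, the output has at most $2\rho k$ runs and $2k$ symbols in expectation. Applying (6) to its runs with $v=\rho$ gives $H(Y)\le\ln2+0.019k$. By (F2), $bC(d)\ge0.077$. So (a) holds with $g=0.05$ for large $k$.

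Now let $\sigma>\rho k$. At least half of the segments have length at most $2b/\rho$. Since $d\ge e^{-2a}$, each of these is wholly deleted with probability at least $\gamma$. By Chernoff bounds with absolute constants, the following hold except with probability exponentially small in $k$:

- at least $\gamma\sigma/4$ segments are wholly deleted;
- at most $\gamma\sigma/16$ marked symbols are retained;
- the output has at most $4k$ symbols.

By (10), a word $y$ obtained by $f\le\gamma\rho k/64$ flips then has at most $(1-\gamma/8)\sigma+2f$ runs.

Cut each run of $y$ into the fewest chunks of at most $z$ symbols. Assign each chunk in turn to the next segment that marks its symbol. A run of length $t$ spans $2\lceil t/z\rceil-1\le1+2t/z$ segments, and at most one segment is skipped at the start. For $k\ge64/(\gamma\rho)$, the number of segments needed is at most

$$1+(1-\gamma/8)\sigma+2f+8k/z\le\sigma-1,$$

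so the complete segments suffice. A chunk of length $t$ embeds into the marked symbols of its segment in $\binom mt\ge(m/z)^t$ ways. Hence

$$W(y|w)\ge d^{kb}(am/z)^{|y|}\ge e^{-4k}\big(\gamma/(128z)\big)^{4k},$$

which proves (b). ∎

***Proof of Theorem 3.*** All constants in the proof of (9) are absolute. Let $X$ attain $C_n(d)$, so that it is 0-optimal. Apply Lemma 1 with $k=\lfloor s/(2K_*)\rfloor$. If $k<K_*$, take $J_s(i)=\{i\}$ and use $\mathbb EB_s\le an$. Otherwise divide $[n]$ into blocks of length $kb$, and let $J_s(i)$ be the block containing $i$. In both cases $\nu_s=1$.

Three kinds of blocks contribute to $\mathbb EB_s$.

- Blocks carrying a word of $\mathcal F_k$ contribute at most $an(Ke^{-ck}+o(1))$, by Proposition 1.
- Other complete blocks contribute only when the event in Lemma 7(b) fails. By Cauchy–Schwarz each contributes at most $Kke^{-ck}$, and there are at most $an/k$ blocks.
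- The incomplete last block contributes $o(n)$.

Thus $\mathbb EB_s\le Kan\,e^{-cs}+o(n)$, and (2) gives (9). The lower bound $C(d)-C(d,p)=\Omega(p)$ is proved in Appendix C. ∎

### C. Insertions Together with Deletions

**Theorem 4.** *If $p_d,p_i>0$ and $p_d+p_i<1$, then $C_{ids}\ge C_{id}-Kp$ for all $0\le p\le1/2$, where $K$ depends only on $p_d$ and $p_i$.*

*Proof.* Let $\mu=\min(p_d,p_i/4,1-p_d-p_i)$. In Lemma 1 take $J_s(i)=[i,i+\ell]\cap[n]$, where $\ell=\lfloor s/(4\ln(1/\mu))\rfloor$. Then $\nu_s\le\ell+1$. When $\ell\ge1$, every possible output of the window has probability at least $\mu^{\ell+1}\ge e^{-s/2}$.

Flipping an inserted bit gives a possible output. Suppose instead that the flipped bit is a copy of $X_i$, and that the next copied position $i'$ lies in the window. Let $i$ produce two random bits and let $i'$ be deleted. The positions from $i$ to $i'$ then produce as many symbols as before, all of them random. So the flipped word is again possible.

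Hence $\mathbb EB_s\le n(p_d+p_i)^\ell+\ell$ for $\ell\ge1$, and always $B_s\le M\le2n$. Apply (2) to an optimal input and let $n\to\infty$. ∎

## VI. Numerical Examples

The argument of [1] also bounds $R(d)-R(d,p)$ by $(1-d)h(p)$. Table I compares that coefficient with the exact one from Theorem 1.

**Table I.** Coefficient of $h(p)$ in the loss of information rate for i.u.d. inputs, as $p\to0$.

| $d$ | 0.01 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.7 |
|---|---|---|---|---|---|---|---|
| Bound of [1] | 0.990 | 0.900 | 0.800 | 0.700 | 0.600 | 0.500 | 0.300 |
| Exact value | 0.970 | 0.711 | 0.450 | 0.229 | 0.067 | 0 | 0 |

For small $d$ the exact value is $1-3d+O(d^2)$, which agrees with $\kappa(d)$ to first order. An isolated deletion removes one position and hides substitutions at two others.

## VII. Summary and Conclusions

The order of the capacity lost to rare substitutions depends on the synchronization errors that precede them. For the deletion channel it is $p\ln(1/p)$ when $0<d\le0.11$, and $p$ when $d$ is sufficiently close to 1. In the first range, the coefficient is the least density of rigid positions among asymptotically optimal inputs. For i.u.d. inputs we found the coefficient in closed form, the threshold $d=1/2$, and the order at the threshold. We have not shown that the capacity changes regime at a single value of $d$, nor located such a value.

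## Appendix A. Proof of Lemma 3

Call two patterns of length $m\ge2$ *separated* if their weights are equal but the weights of their prefixes differ at every length $1,\dots,m-1$. Two patterns are separated on each of their excursions of length at least 2. The difference of prefix weights keeps one sign. So the $j$th one of $s'$ lies strictly before the $j$th one of $s$ for every $j$, or strictly after it for every $j$.

Call $(w,s)$ *ambiguous* if $w[s]$ is within Hamming distance $\delta m$ of $w[s']$ for some $s'$ separated from $s$.

*Counting.* Fix $s$ with ones at $t_1<\dots<t_k$, where $k\ge(a-\delta)m$. Fix $e\in\{0,1\}^k$ of weight at most $\delta m$. Suppose $w[s]\oplus e=w[s']$, with the ones of $s'$ strictly earlier. The greedy embedding $g_1<\dots<g_k$ of $w[s]\oplus e$ in $w$ then has $g_j<t_j$.

Encode $w$ by the word that equals the indicator of $\{g_1,\dots,g_k\}$ up to position $g_k$ and equals $w$ afterwards. Its first $k$ ones give the $g_j$. With $g_0=0$, for $g_{j-1}<i\le g_j$ we have

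$$w_i=w_{t_j}\oplus e_j\oplus1_{i\ne g_j},\qquad t_j>i.$$

So $w$ can be recovered from right to left. The encoding has at least $k$ ones, so there are at most $e^{mh(d+\delta)}$ such $w$. The case of later ones follows by reversal. Summing over $e$, at most $2e^{(\beta-\delta)m}$ words $w$ make $(w,s)$ ambiguous.

*The sets $\mathcal B_m$.* For an interval $I\subset[m]$, possibly empty, let $P_I$ be the law of $S$ conditioned to equal 1 on $I$. Let $\mathcal B_m$ consist of the constant words and all $w$ such that, for some $I$,

$$P_I\big((w,S)\text{ is ambiguous and }S\text{ has weight at least }(a-\delta)m\big)\ge e^{-\delta m}.$$

There are at most $m^2$ choices of $I$, so $|\mathcal B_m|\le3m^2e^{\beta m}$. For $w\notin\mathcal B_m$, Hoeffding's inequality gives $P_I((w,S)\text{ is ambiguous})\le2e^{-2\delta^2m}$.

Let $D_i$ be the event that $(X_J,S_J)$ is ambiguous for some interval $J\ni i$ with $|J|>\ell$. A union bound gives

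$$\tfrac1n\sum_iP(D_i)\le b_\ell(X)+Ke^{-c\ell}.\tag{11}$$

The same bound holds if each $P(D_i)$ is conditioned on $S=1$ throughout $[i-\ell,i+\ell]$. We may assume $\ell\ge4/\delta$, since smaller $\ell$ are covered by enlarging $K$.

*(a) and (b).* Suppose that $i$ is retained and not rigid. Some other pattern then produces the flipped output. Let $J$ be the excursion of the two patterns that contains $i$. Then $|J|\ge2$, and their outputs on $J$ differ in exactly one place.

If $i$ is $\ell$-rigid, then $|J|>\ell$, so $D_i$ occurs. This proves (a). A pattern that is separated from another contains a zero. So $|J|>\ell$ also holds if $S=1$ throughout $[i-\ell,i+\ell]$. The conditional form of (11) proves (b).

*(c).* If $|\mathcal E_i|=m>\ell$, then either $D_i$ occurs or one of $N,N'$ has weight above $\delta m/2$ on $\mathcal E_i$. The event $D_i$ is independent of $N_i$, and $N'$ has the same law as $N$. Given $N_i=1$, the second alternative therefore has probability at most

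$$p^{-1}\sum_{m>\ell}2m\,2^mp^{\delta m/2}\le\sum_{m>\ell}2m\,(2p^{\delta/4})^m\le Ke^{-c\ell}$$

for $p\le p_0=4^{-4/\delta}$. ∎

## Appendix B. Proof of Lemma 5

Let $V_1$ be the noisy transition law conditioned on $N_i=1$. Fix an interval $J\ni i$ of length $m\ge2$, and put $k=|Y(J)|$. Let $A$ be the product of the $V$-probabilities of the actual noisy outputs before and after $J$, given the corresponding inputs. Let

$$U=\sum_{s'}P(s')\,p^{D(s')}(1-p)^{k-D(s')}.$$

Here $s'$ ranges over the patterns separated from $S_J$, $P(s')$ is its prior probability, and $D(s')$ is the Hamming distance between $X_J[s']$ and $\tilde Y(J)$. Bayes' rule gives

$$P(\mathcal E_i=J\mid X,S,N)=\frac{AU}{V(\tilde Y|X)},\qquad V(\tilde Y|X)=\frac p{q_i}V_1(\tilde Y|X)\ge\frac p{q_i}A\,V_1(\tilde Y(J)|X_J).$$

Put $\Gamma=2^kV_1(\tilde Y(J)|X_J)$. On the event $q_i\le pe^s$,

$$P(\mathcal E_i=J\mid X,S,N)\le e^s\,2^kU/\Gamma.\tag{12}$$

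From now on, condition on $N_i=1$. For separated patterns, each coordinate of $X_J[S_J]\oplus X_J[s']$ involves an input bit absent from all earlier coordinates. This vector is therefore uniform given $(S,N)$, and so $\mathbb E[2^kU]\le1$.

To bound $\Gamma$ from below, consider an i.u.d. block of length $B$. Since $H(Y)=H(M)+\mathbb EM\ln2$,

$$\mathbb E\ln\big(2^MW(Y|X)\big)=I(X;Y)-H(M).$$

By (F3) and $H(M)\le\ln(B+1)$, we can fix $B$ so that this is positive. Then $\mathbb E(2^MW(Y|X))^{-\alpha}<1$ for some $0<\alpha<1$. The noisy version of this moment is $\sum_{x,y}2^{-B-\alpha|y|}V(y|x)^{1-\alpha}$. It is continuous in $p$, so it is at most some $\psi<1$ for all small $p$.

Divide $J$ into blocks of length $B$. Then $\Gamma$ is at least the product of the corresponding quantities for the blocks, and these are independent. For the block containing $i$ and for an incomplete block, the moment of order $-1$ is at most $\sum_y2^{-|y|}\le B+1$. By Jensen's inequality, so is the moment of order $-\alpha$. Hence

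$$\mathbb E\Gamma^{-\alpha}\le(B+1)^2\psi^{m/B-2},$$

and $P(\Gamma\le e^{cm})\le Ke^{-cm}$ for a small $c>0$.

By (12), the event $\{\mathcal E_i=J,\ q_i\le pe^s\}$ has probability at most $Ke^{-cm}+e^{s-cm}$. Summing over the at most $m$ intervals of each length $m>\ell$ proves the lemma. ∎

## Appendix C. The Linear Lower Bound in Theorem 3

Fix $d\ge d_1$. We show that, for an optimal input, the posterior is sensitive to removing an output symbol, and deduce that it is sensitive to flipping one. In this appendix $Y$ denotes the *noisy* output at crossover probability $t\in(0,1/2)$, $Q$ is its law, and $\|\cdot\|$ is total variation distance.

Write $F_n(t)=C_n(d,t)$, a nonincreasing function of $t$. Fix $t$ at which every $F_n$ is differentiable. Let $X$ attain $F_n(t)$, and let $\Pi_y$ be its posterior given $Y=y$. As a function of the crossover probability, the mutual information of this input touches $F_n$ from below at $t$. The two derivatives therefore agree. From $(1-2t)\partial_tV(y|x)=\sum_j(V(y^j|x)-V(y|x))$ we get

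$$-F_n'(t)=\frac\Phi{1-2t},\qquad\Phi=\sum_j\mathbb E\,D(\Pi_Y\|\Pi_{Y^j}).\tag{13}$$

Call $n$ *good* if $F_n(t)-F_{n-1}(t)\ge C(d)/2$. We claim that there are $t_0,c>0$ such that $\Phi\ge cn$ for $t\le t_0$ and all large good $n$.

Let $j$ be uniform on $[n]$ and independent of everything else. Posteriors are taken for fixed $j$. Let $\pi_Ly$ be $y$ with those of its symbols $j,\dots,j+L-1$ that exist removed.

*Step 1: removing a symbol changes the posterior.* Let $Y^{[i]}$ be $Y$ without the contribution of input position $i$. It is the output for an input of length $n-1$. By Gibbs' inequality,

$$\mathbb E\ln\frac{\Pi_{Y^{[i]}}(X)}{P(X)}\le I(X;Y^{[i]})\le F_{n-1}(t).$$

Put $\chi=\Pi_Y(X)/\Pi_{\pi_1Y}(X)$. Subtracting the display from $F_n(t)$ and averaging over $i$ gives $\mathbb E\ln\chi\ge C(d)/2$ for good $n$.

The retained positions form a renewal sequence with geometric gaps, truncated at $n$. Applying $\pi_L$ replaces the $j$th gap by a sum of $L+1$ such gaps. For $L=1$ the likelihood ratio at gap value $k$ is $a(k-1)/d$, with second moment $(1+d)/d\le3$. So, for fixed $j$, the laws $P$ of $(X,Y)$ and $P'$ of $(X,\pi_1Y)$ satisfy

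$$\sum P'^2/P\le3.\tag{14}$$

Now write

$$\chi=\frac{P(X,Y)}{P(X,\pi_1Y)}\cdot\frac{Q(\pi_1Y)}{Q(Y)}.$$

The first factor has mean at most 3, by (14) and $P(x,y)\le P'(x,\pi_1y)$. So does the second, since $\pi_1$ is at most three-to-one. Hence $\mathbb E\sqrt\chi\le3$.

For each $\epsilon>0$ there is $K_\epsilon$ with $\ln\chi\le\epsilon\sqrt\chi+K_\epsilon(1-1/\chi)^+$. Taking $\epsilon=C(d)/12$ gives

$$\mathbb E\|\Pi_Y-\Pi_{\pi_1Y}\|=\mathbb E(1-1/\chi)^+\ge c_1,$$

where $c_1>0$ depends only on $d$.

*Step 2: erasing a window changes the posterior.* Let $\Pi^L_z$ be the posterior given $\pi_LY=z$, and put $e_L=\mathbb E\|\Pi_Y-\Pi^L_{\pi_LY}\|$. Let $\tau_L$ be the total variation distance between sums of $L+1$ and $L+2$ geometric gaps. By the local central limit theorem, $\tau_L\to0$.

The laws of $(X,\pi_LY)$ and $(X,\pi_{L+1}Y)$ are within $\tau_L$, so $\mathbb E\|\Pi^{L+1}_{\pi_{L+1}Y}-\Pi^L_{\pi_{L+1}Y}\|\le2\tau_L$. Since $\pi_{L+1}=\pi_L\pi_1$, Cauchy–Schwarz and (14) give $\mathbb E\|\Pi^L_{\pi_{L+1}Y}-\Pi_{\pi_1Y}\|\le\sqrt{3e_L}$. By the triangle inequality,

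$$c_1\le e_{L+1}+2\tau_L+\sqrt{3e_L}.\tag{15}$$

*Step 3: a window is controlled by single flips.* Fix $L$ and $0<\zeta<1$. For $0\le l\le L$, let $Y^{(l)}$ be $Y$ with the existing symbols among $j,\dots,j+l-1$ set to zero. Unless $j-1\le M<j+L$, the word $Y^{(L)}$ is determined by $\pi_LY$. Since $\Pi^L_{\pi_LY}$ is the conditional mean of $\Pi_Y$ given $\pi_LY$,

$$e_L\le2\sum_{l<L}\mathbb E\|\Pi_{Y^{(l)}}-\Pi_{Y^{(l+1)}}\|+O(L/n).$$

Divide the input into blocks of length $kb$ as in Lemma 7, and put $u=2^{-kb}e^{-K_*k}$. Let $A$ be the event that symbols $j,\dots,j+L-1$ exist and come from one block $J$, and that every word within $L$ flips of its noisy output has $V(\cdot|X_J)$-probability at least $u$.

Take $k\ge\max(K_*,2L/c_*)$. Since $V\ge2^{-kb}W$ on a block, $A$ can fail with $j\le M$ only in the following cases.

- The window meets the end of a block's output or lies in the incomplete block. This has probability at most $L/k+o(1)$.
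- The block carries a word of $\mathcal F_k$. As $X$ is $h(t)$-optimal, Proposition 1 bounds this probability by $K(h(t)+e^{-ck})+o(1)$.
- The event in Lemma 7(b) fails. This has probability at most $K_*e^{-c_*k}$.
- The block suffers more than $c_*k/2$ substitutions. This has probability at most $4t/c_*$.

So we can fix $k$ and $t_0$ such that $P(j\le M,A^c)\le\zeta$ for $t\le t_0$ and large $n$.

Summing over inputs, blocks and splittings, as in Lemma 1, gives $Q(y^{(l)})\ge uP(Y=y,A)$ for fixed $j$. Hence $P\big(Q(Y^{(l)})<\zeta u\,Q(Y)\big)\le2\zeta$. The map $y\mapsto y^{(l)}$ is at most $2^L$-to-one, and $Y^{(l+1)}$ differs from $Y^{(l)}$ at most in position $j+l$. With Pinsker's inequality,

$$e_L\le4L\zeta+\frac{2^{L+1}L}{\zeta u}\sqrt{\Phi/n}+O(L/n).\tag{16}$$

Choose $L$ with $2\tau_L\le c_1/2$, and then choose $\zeta$ small. Inserting (16), for $L$ and for $L+1$, into (15) proves the claim.

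*Step 4: integration.* The increments $F_n(t)-F_{n-1}(t)$ are at most $\ln2$. Their averages tend to $C(d,t)$, which is at least $\frac34C(d)$ for small $t$ by (1). So the good $n$ have lower density at least $C(d)/(4\ln2)$. Monotonicity of $F_n$, Fatou's lemma and (13) give, for small $p$,

$$C(d)-C(d,p)\ge\int_0^p\liminf_{m\to\infty}\frac1m\sum_{n\le m}\frac{-F_n'(t)}n\,dt\ge cp.\qquad∎$$
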